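# APPROXIMATE MAXIMIZATION OF BURG'S ENTROPY OVER LINEAR CONSTRAINTS OF ARBITRARY SIGN

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give two deterministic algorithms for maximizing Burg's entropy subject to $Ax\le b$, with no condition on the signs of $A$ and $b$. Each step changes one multiplier by a closed formula. Let $A$ have $n$ columns and $N$ nonzero entries, and let $0<\delta\le1$. The first algorithm is a version of Bregman's method. It returns the exact maximizer $x$ for a right-hand side within $\delta|A|x$ of $b$, at a cost governed by $\delta$, the longest column and the initial dual gap. The second needs a vector $u$ such that the maximizer lies between $u/R$ and $u$. In $O(N\delta^{-2}\log(2R)\log(2n))$ real arithmetic operations it finds $x>0$ with $Ax-b\le\delta|A|x$ and with entropy at least the optimal value. We also give an example with $R=2$, $\delta=1/10$ and a specified starting point, on which the algorithms of Censor, De Pierro and Iusem need order $N^2$ operations under every control.

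## 1. INTRODUCTION

Burg's entropy is the function

$$B(x)=\sum_{j=1}^n\log x_j,\qquad x\in\mathbb R^n_>. \tag{1}$$

It comes from spectral analysis [4], and is also used in image reconstruction and, under the name of proportional fairness, in resource allocation [10,12]. We consider the problem

$$\max B(x)\quad\text{s.t.}\quad x\in F=\{x>0\mid Ax\le b\}. \tag{2}$$

The matrix $A\in\mathbb R^{m\times n}$ has rows $a^1,\dots,a^m$, none of them zero, and $N$ nonzero entries. We write $|A|$ for the matrix of absolute values. As in [6], we assume that

$$F\neq\emptyset,\qquad A^Tz^0>0\ \text{ for some } z^0\ge0. \tag{3}$$

The second condition is equivalent to $\{x\ge0\mid Ax\le0\}=\{0\}$. Under (3), problem (2) has a unique solution $x^*$, and we put $B^*=B(x^*)$.

Large sparse instances of (2) are suited to row-action methods [5], which treat one constraint at a time. Bregman's method [3] was analyzed for Burg's entropy with equality constraints by Censor and Lent [7]. Censor, De Pierro and Iusem [6], building on [11], proved that its underrelaxed version converges for inequalities under almost cyclic control. That version solves a nonlinear equation at each step. They also proved convergence of a "hybrid" algorithm whose step is explicit, under the sign condition

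$$b_i\ne0,\qquad a^i_jb_i\ge0\qquad(1\le i\le m,\ 1\le j\le n). \tag{4}$$

They give no rate for either algorithm.

The qualitative theory has since been extended. Tseng and Bertsekas [24] allow inexact steps, and Kiwiel [17] allows a free order of relaxation. Luo and Tseng [18] prove linear convergence of dual ascent methods, with constants that come from an error bound for the constraints. Sublinear bounds for iterated Bregman projections, which involve a norm of the matrix and bounds on the iterates, are given in [21].

Operation counts that are nearly linear in $N$ and insensitive to the size of the entries are known under sign conditions. For $A\ge0$, Criado, Martínez-Rubio and Pokutta [10], improving on [12], solve (2) to within $\delta n$ in $\tilde O(N/\delta)$ operations, where $\tilde O$ hides logarithms. For systems satisfying (4), known as mixed packing and covering systems, Young [26] attains feasibility up to a relative error $\delta$ in $\tilde O(N/\delta^2)$ operations. See [14] for negative entries that arise from bounds on the variables, and [13] for recent work on packing and covering programs.

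We obtain a count of this kind for arbitrary signs. Call $x>0$ *$\delta$-feasible* if

$$Ax-b\le\delta|A|x. \tag{5}$$

This is the componentwise backward error of Oettli and Prager [20]: $x$ satisfies the constraints once each entry of $A$ is changed by at most a fraction $\delta$ of itself. Condition (5) is invariant under positive scaling of rows and columns. For $A\ge0$ it reads $(1-\delta)Ax\le b$.

Our main result, Theorem 2, is the following. Given $u$ with $u/R\le x^*\le u$, a $\delta$-feasible point with $B(x)\ge B^*$ can be found in

$$O\big(N\delta^{-2}\log(2R)\log(2n)\big) \tag{6}$$

operations. No norm of $A$, Hoffman constant or Slater margin enters. For comparison, first-order methods for general systems on a box reach a residual $\varepsilon|A|u$ in $\tilde O(N/\varepsilon)$ operations [23]. To infer (5) from this one takes $\varepsilon=\delta/R$, so the cost is linear in $R$. We know of no earlier bound for arbitrary signs that is nearly linear in $N$ and logarithmic in $R$, even for finding a $\delta$-feasible point.

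Theorem 1 treats a closer relative of the algorithms of [6]. It keeps their relation between primal and dual variables, has an explicit step for all signs, and converges to $x^*$ when the tolerance is halved repeatedly. What is new there is the operation count. Section 7 shows that the algorithms of [6] do not satisfy (6), even under (4).

These results have limits. We count real arithmetic operations and do not study rounding errors. The algorithms need access to columns as well as rows, and they choose among the rows with large residual instead of following a prescribed order. The number $\log R$ can be large for badly scaled solutions. For $A\ge0$ the dependence on $\delta$ in [10] is better than ours.

Several ingredients are borrowed. Counting steps by the decrease of a dual function is familiar from matrix scaling [1], and logarithmic potentials of the variables appear in [9,19,25]. Deferred updates of sums are used in [8,26], and our alarms are the thresholded counters of [16]. Charging work to a potential weighted by degrees is the idea of the push method [2]. Alternating between constraint steps and objective steps is due to Polyak [22]. The observation that joins them is this: if each variable is weighted in Burg's entropy by the length of its column, then the decrease of the Bregman distance pays for all the updates, whatever the signs.

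## 2. BREGMAN'S STEP WITH DEFERRED UPDATES

Fix weights $w_j>0$ and put $y_j=w_j/x_j$. For the function $\sum_jw_j\log x_j$, a step of Bregman's method along row $i$ has the form

$$y\leftarrow y+sa^i,\qquad\text{that is,}\qquad x_j\leftarrow\frac{x_j}{1+sa^i_jx_j/w_j}. \tag{7}$$

A direct implementation rewrites every variable in the row, including those that hardly move. We work instead with a slightly outdated copy $\bar x$ of $x$.

Throughout the paper $0<\delta\le1$, and

$$\eta=\delta/12,\qquad d_j=1+\#\{i\mid 1\le i\le m,\ a^i_j\ne0\}.$$

By (3) no column is zero, so $\sum_jd_j\le2N$. We allow one additional row $a^0$, with $b_0=0$, which is used from Section 5 on. Column $j$ then has at most $d_j$ nonzero entries.

The following quantities are stored.

- For each column: a number $\bar y_j>0$, the value $\bar x_j=w_j/\bar y_j$, and a counter $c_j$.
- For each row: a multiplier $z_i$, a clock $t_i$, and the sums $r_i=\langle a^i,\bar x\rangle-b_i$ and $S_i=\langle|a^i|,\bar x\rangle$.
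- For each nonzero entry: a past value $z_{ij}$ of $z_i$, and an alarm $\tau_{ij}$.

The *period* of a nonzero entry is

$$p_{ij}=\frac{\eta\,\bar y_j}{d_j|a^i_j|}. \tag{8}$$

The current iterate is not stored. It is defined by

$$y_j=\bar y_j+\sum_{i:\,a^i_j\ne0}a^i_j(z_i-z_{ij}),\qquad x_j=w_j/y_j. \tag{9}$$

Initially $\bar y$ and $z$ are given, and $t_i=0$, $c_j=0$, $z_{ij}=z_i$, $\tau_{ij}=p_{ij}$. There are two operations.

**Refresh$(j)$.** Replace $\bar y_j$ by the value $y_j$ in (9) and recompute $\bar x_j$. The entry $a^0_j$ may be redefined at this point. Set $c_j=0$. For each nonzero entry of the column, correct $r_i$ and $S_i$, and set $z_{ij}=z_i$ and $\tau_{ij}=t_i+p_{ij}$, using the new period.

**Step$(i,\sigma,H)$**, where $\sigma=\pm1$ and $0<H\le\infty$. Choose $j$ for which $\tau_{ij}$ is least in row $i$, and put

$$h=\min\{\tau_{ij}-t_i,\ H\},\qquad z_i\leftarrow z_i+\sigma h,\qquad t_i\leftarrow t_i+h. \tag{10}$$

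If now $t_i=\tau_{ij}$, the step is called *full*. In that case add $p_{ij}$ to $\tau_{ij}$ and $1$ to $c_j$, and then call Refresh$(j)$ if $c_j=d_j$.

A clock never passes an alarm of its row, so $h\ge0$. Ties may give $h=0$, and such steps are counted like any other. A refresh leaves $y$ unchanged. A step therefore performs exactly (7) with $s=\sigma h$.

The next lemma holds for any choice of rows and signs. In statements about a step, $\bar x$, $r_i$ and $S_i$ denote the values at its beginning. Put $\Phi(y)=-\sum_jw_j\log y_j$.

**Lemma 1.** *Consider any sequence of $K$ steps.*

*(a) At all times, including along the segment traversed by $y$ in a step, $y>0$ and*

$$|x_j-\bar x_j|\le3\eta\bar x_j,\qquad \bar x_j\le(1+2\eta)x_j. \tag{11}$$

*(b) A step from $y$ to $y^+=y+\sigma ha^i$ satisfies*

$$\Phi(y^+)-\Phi(y)\le-\sigma h\langle a^i,\bar x\rangle+3\eta hS_i. \tag{12}$$

*(c) The number of full steps is at most*

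$$\frac1\eta\Big(\max_j\frac{d_j}{w_j}\Big)\sum_{\rm steps}hS_i. \tag{13}$$

*(d) The initialization and the $K$ steps take $O((N+K)\log(2n))$ operations and $O(N)$ storage.*

**Proof.** Fix $j$. The refreshes of column $j$ divide the run into intervals, in each of which $\bar y_j$, the entries of the column and their periods are constant. Within one interval, let $\Delta t_i$ be the growth of $t_i$ so far, and let $k_{ij}$ be the number of times $\tau_{ij}$ has been advanced. An alarm is advanced only when the clock has reached it, and the clock never passes it. Hence

$$k_{ij}p_{ij}\le\Delta t_i\le(k_{ij}+1)p_{ij}.$$

Multiply by $|a^i_j|$ and sum over the nonzero entries of the column. There are at most $d_j$ of them, and $\sum_ik_{ij}=c_j\le d_j$. By (8),

$$c_j\,\frac{\eta\bar y_j}{d_j}\ \le\ \sum_i|a^i_j|\,\Delta t_i\ \le\ 2\eta\bar y_j. \tag{14}$$

This remains true if the clock is regarded as moving continuously during a step.

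Since $|z_i-z_{ij}|\le\Delta t_i$, (9) and (14) give $|y_j-\bar y_j|\le2\eta\bar y_j$. In particular, positivity passes from each interval to the next. As $\bar x_j/x_j=y_j/\bar y_j$ and $2\eta/(1-2\eta)\le3\eta$, part (a) follows.

The derivative of $\Phi$ in the direction $\sigma a^i$ is $-\sigma\langle a^i,x\rangle$. By (11), it differs from $-\sigma\langle a^i,\bar x\rangle$ by at most $3\eta S_i$. Integration gives (b).

For (c), expand $S_i=\sum_j|a^i_j|\bar x_j$ in the sum in (13), and group the terms by columns and then by intervals. One interval of column $j$ contributes

$$\bar x_j\sum_i|a^i_j|\Delta t_i\ \ge\ c_j\,\eta\, w_j/d_j,$$

where $c_j$ is the last value of the counter in that interval. Each full step raises exactly one counter by one. Summing over all intervals, including the unfinished ones, proves (c).

For (d), keep the alarms of each row in a binary heap. Apart from a possible refresh, a step costs $O(\log(2n))$. A refresh of column $j$ costs $O(d_j\log(2n))$ and occurs once for every $d_j$ increments of $c_j$. All refreshes together therefore cost $O(K\log(2n))$. □

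## 3. THE DEFERRED BREGMAN ALGORITHM FOR BURG'S ENTROPY

Take $w_j=1$ and omit row $0$. Call row $i$ *eligible* if either

$$r_i>6\eta S_i, \tag{15}$$

or

$$r_i<-6\eta S_i\quad\text{and}\quad z_i>0. \tag{16}$$

**Algorithm 1. Deferred Bregman algorithm.**

*Initialization:* Choose $z^0\ge0$ with $A^Tz^0>0$, and set $z=z^0$, $\bar y=A^Tz^0$.

*Iterative step:*

(i) If no row is eligible, stop and return $z$ and the vector $x_j=1/(A^Tz)_j$.

(ii) Otherwise choose any eligible row $i$. In case (15) perform Step$(i,+1,\infty)$. In case (16) perform Step$(i,-1,z_i)$.

As in [6], we have $z\ge0$ and $y=A^Tz$ throughout. The bound $H=z_i$ is the usual dual correction. The eligible rows are kept in a linked list. The status of a row changes only when $z_i$, $r_i$ or $S_i$ changes, so the list adds only a constant factor to the cost in Lemma 1(d).

## 4. CONVERGENCE ANALYSIS FOR ALGORITHM 1

Let $\omega(\rho)=\rho-1-\log\rho$. This function is nonnegative, vanishes only at $1$, and tends to infinity as $\rho\to0$ or $\rho\to\infty$. The dual function of (2) is

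$$\varphi(z)=\langle b,z\rangle-\sum_j\log(A^Tz)_j-n.$$

For $z\ge0$ with $y=A^Tz>0$, direct substitution gives

$$\varphi(z)-B^*=\sum_j\omega(x_j^*y_j)+\langle z,b-Ax^*\rangle\ \ge0. \tag{17}$$

Put $G=\varphi(z^0)-B^*$ and $D=\max_jd_j$.

**Theorem 1.** *Assume (3). The following holds for every choice of eligible rows.*

*(a) Algorithm 1 stops after at most $m+96DG/\delta^2$ steps and*

$$O\big((N+DG\delta^{-2})\log(2n)\big)$$

*operations. Its output $x$ is the exact solution of (2) for a right-hand side $\tilde b$ with $|\tilde b-b|\le\delta|A|x$.*

*(b) Run the algorithm with $\delta=\delta_\ell=2^{-\ell}$, $\ell=0,1,\dots$, starting each run from the multipliers returned by the previous one. Then the iterates converge to $x^*$. There is a constant $C$, depending on the data and on the choices made, such that each run takes at most $C$ operations and all iterates of run $\ell$ lie within $C2^{-\ell}$ of $x^*$.*

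**Proof.** (a) In each step $\sigma r_i>6\eta S_i$. By (12), the change in $\varphi$ is at most

$$-\sigma hr_i+3\eta hS_i\le-3\eta hS_i.$$

In view of (17), $\sum hS_i\le G/(3\eta)$ over any finite number of steps. By (13), there are at most $DG/(3\eta^2)=48DG/\delta^2$ full steps.

A step that is not full sets its multiplier to zero. The next step on that row is then of type (15), and is full. Thus the steps that are not full outnumber the full ones by at most $m$. This proves the bound on the steps, and Lemma 1(d) gives the operation count.

At termination no row is eligible. By (11), $\langle a^i,x\rangle-b_i$ differs from $r_i$ by at most $3\eta S_i$, and

$$9\eta S_i\le9\eta(1+2\eta)\langle|a^i|,x\rangle\le\delta\langle|a^i|,x\rangle.$$

Consequently

$$\langle a^i,x\rangle-b_i\le\delta\langle|a^i|,x\rangle\ \text{ for all } i,\qquad |\langle a^i,x\rangle-b_i|\le\delta\langle|a^i|,x\rangle\ \text{ if } z_i>0. \tag{18}$$

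Put $\tilde b_i=\langle a^i,x\rangle$ if $z_i>0$, and $\tilde b_i=\max\{b_i,\langle a^i,x\rangle\}$ otherwise. Then $|\tilde b-b|\le\delta|A|x$, and $(x,z)$ satisfies the Kuhn–Tucker conditions for the right-hand side $\tilde b$.

(b) Since $\varphi$ never increases, (17) confines all iterates to a compact subset of $\mathbb R^n_>$. Let $x^{(\ell)},y^{(\ell)},z^{(\ell)}$ be the values at the end of run $\ell$.

Let $\hat x$ be a limit point of $\{x^{(\ell)}\}$. Pass to a subsequence converging to $\hat x$ along which the support $I$ of $z^{(\ell)}$ is constant. By (18), $\hat x$ is feasible and the rows in $I$ are active at $\hat x$. The cone generated by these rows is closed and contains each $y^{(\ell)}$ of the subsequence, so it contains $(1/\hat x_j)_j$. Hence $\hat x=x^*$, and therefore $x^{(\ell)}\to x^*$.

By (18), for large $\ell$ the vector $z^{(\ell)}$ is supported on the set $I^*$ of rows active at $x^*$. Fix such an $\ell$ and drop the superscript. With $y_j^*=1/x_j^*$, the optimal multipliers form the nonempty polyhedron

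$$Z^*=\{\zeta\ge0\mid \zeta_i=0\text{ for }i\notin I^*,\ A^T\zeta=y^*\}.$$

Hoffman's lemma [15] bounds the distance to a nonempty polyhedron by a constant times the violation of its defining constraints. It gives $z^*\in Z^*$ with $\|z-z^*\|\le C_1\|y-y^*\|$, where $C_1$ does not depend on $\ell$. Now

$$\sum_j\frac{(y_j-y_j^*)^2}{y_jy_j^*}=\langle y-y^*,x^*-x\rangle=\langle z-z^*,b-Ax\rangle\le\delta_\ell\sum_i|z_i-z_i^*|\,\langle|a^i|,x\rangle.$$

The last inequality follows from (18). Indeed, if $z_i=0$, the $i$-th term is $z_i^*(\langle a^i,x\rangle-b_i)$, and the one-sided bound suffices.

By compactness, $\|y-y^*\|\le C_2\delta_\ell$. The last term of (17) vanishes, so $\varphi(z)-B^*\le C_3\delta_\ell^2$. Part (a) now bounds the cost of run $\ell+1$ independently of $\ell$. The monotonicity of $\varphi$ and (17) place all iterates of that run within $C_4\delta_\ell$ of $x^*$. The finitely many earlier runs are absorbed in $C$. □

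If $z^0$ is scaled so that $\langle b,z^0\rangle=n$, and $x^0_j=1/(A^Tz^0)_j$, then $G=\sum_j\log(x^0_j/x^*_j)$. Thus $G\le n\log R$ whenever $x^0\le Rx^*$. Theorem 1 then gives the count (6) for matrices whose columns have comparable lengths, that is, $nD=O(N)$.

## 5. THE WEIGHTED ALGORITHM

The factor $D$ appears because a long column is expensive to refresh, while moving its variable decreases $\varphi$ no more than moving any other. Estimate (13) suggests the weights $w_j=d_j$.

With these weights Bregman's method would maximize the wrong function. We therefore use them only to define the steps, and bring in the objective through the additional row

$$a^0_j=-1/\bar x_j, \tag{19}$$

which is $-\nabla B(\bar x)$. The entry (19) is redefined at each refresh of column $j$, so $S_0=n$ at every step. No dual correction is needed.

**Algorithm 2. Weighted algorithm.**

*Initialization:* Choose $x^0>0$ and a number of iterations $K$. Set $w_j=d_j$, $\bar y_j=d_j/x_j^0$ and $z=0$.

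*Iterative step* (performed $K$ times):

(i) If $r_i>6\eta S_i$ for some $i\ge1$, choose any such row and perform Step$(i,+1,\infty)$.

(ii) Otherwise call the present $\bar x$ a *candidate*, and perform Step$(0,+1,\infty)$.

*Output:* If there has been a candidate, let $\hat x$ be one of largest entropy, and return

$$x^{\rm out}=\hat x/(1-6\eta). \tag{20}$$

The rows satisfying the test in (i) are kept in a list, as before. Candidates are compared through the product $\prod_j\bar x_j$, which is corrected at each refresh. To store the best candidate, we list the columns refreshed since it was last replaced, and copy only those at the next replacement. The total cost is therefore that of Lemma 1(d).

## 6. CONVERGENCE ANALYSIS FOR ALGORITHM 2

For $v,x>0$, let

$$\Psi(v,x)=\sum_jd_j\,\omega(v_j/x_j).$$

This is the Bregman distance of the weighted entropy.

**Theorem 2.** *Let $v\in F$ and $K>48\,\Psi(v,x^0)/\delta^2$. For every choice of rows in (i), Algorithm 2 returns a point with*

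$$Ax^{\rm out}-b\le\delta|A|x^{\rm out},\qquad B(x^{\rm out})\ge B(v). \tag{21}$$

*In particular, suppose that $u/R\le x^*\le u$, and take $x^0=u$ and $K=\lfloor96N\delta^{-2}\log R\rfloor+1$. Then the output is $\delta$-feasible, satisfies $B(x^{\rm out})\ge B^*$, and is obtained in $O(N\delta^{-2}\log(2R)\log(2n))$ operations.*

**Proof.** Suppose that every candidate, if there is any, satisfies

$$B(\bar x)\le B(v)-6\eta n. \tag{22}$$

We claim that the row used in each step then satisfies

$$\langle a^i,v-\bar x\rangle\le-6\eta S_i. \tag{23}$$

For $i\ge1$, feasibility of $v$ gives $\langle a^i,v-\bar x\rangle\le-r_i<-6\eta S_i$. For $i=0$, the inequality $1-\rho\le-\log\rho$ and (22) give

$$\langle a^0,v-\bar x\rangle=\sum_j\Big(1-\frac{v_j}{\bar x_j}\Big)\le B(\bar x)-B(v)\le-6\eta n=-6\eta S_0.$$

This proves (23).

Since $x_j=d_j/y_j$, the quantity $\Psi(v,x)$ equals $\langle v,y\rangle+\Phi(y)$ plus a constant. By (12) and (23), its change in one step is at most

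$$h\langle a^i,v\rangle-h\langle a^i,\bar x\rangle+3\eta hS_i\le-3\eta hS_i.$$

As $\Psi\ge0$, it follows that $\sum hS_i\le\Psi(v,x^0)/(3\eta)$. Every step is full, and $d_j/w_j=1$. Hence (13) yields

$$K\le\frac{\Psi(v,x^0)}{3\eta^2}=\frac{48\,\Psi(v,x^0)}{\delta^2},$$

contrary to the hypothesis.

There is therefore a candidate that violates (22), so $B(\hat x)>B(v)-6\eta n$. By (20),

$$B(x^{\rm out})=B(\hat x)-n\log(1-6\eta)\ge B(\hat x)+6\eta n>B(v).$$

Like every candidate, $\hat x$ satisfies $A\hat x-b\le6\eta|A|\hat x$. Since $x^{\rm out}=\hat x+6\eta x^{\rm out}$ and $\hat x\le x^{\rm out}$,

$$Ax^{\rm out}-b\le6\eta|A|\hat x+6\eta|A|x^{\rm out}\le\delta|A|x^{\rm out}.$$

This proves (21).

Finally, $\omega(\rho)\le-\log\rho$ for $\rho\le1$. If $u/R\le v\le u$, then

$$\Psi(v,u)\le\sum_jd_j\log(u_j/v_j)\le2N\log R. \tag{24}$$

Take $v=x^*$ and apply Lemma 1(d). □

An upper bound $u$ is supplied by the starting vector of [6], because every $v\in F$ satisfies $v_j\le\langle b,z^0\rangle/(A^Tz^0)_j$. The number $R$ is used only to decide when to stop. The proof of (21) uses nothing from (3) except that $v$ is feasible. Thus, if the stated number of iterations produces no candidate, the system has no solution between $u/R$ and $u$.

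If an exactly feasible point is required, take $\delta<1/2$ and apply the algorithm to $A'=A+2\delta|A|$. Since $A'-\delta|A'|\ge A$, any output lies in $F$. Its entropy is at least that of every $v$ in the box with $A'v\le b$.

The next proposition turns (21) into a bound on the distance to $x^*$. In particular, the outputs converge to $x^*$ as $\delta\to0$.

**Proposition 1.** *Let $z^*$ be an optimal multiplier for (2), and let $\chi=\max_jx_j^*(|A|^Tz^*)_j$. If $x$ is $\delta$-feasible, $B(x)\ge B^*$ and $\chi\delta\le1/4$, then*

$$\frac1n\sum_j\omega(x_j/x_j^*)\le3\chi\delta.$$

**Proof.** Put $E=\sum_j\omega(x_j/x_j^*)$. We have $(A^Tz^*)_j=1/x_j^*$ and $\langle z^*,b\rangle=n$. Hence

$$E=\langle z^*,Ax-b\rangle+B^*-B(x)\le\delta\langle z^*,|A|x\rangle\le\chi\delta\sum_jx_j/x_j^*.$$

Since $\rho\le2\omega(\rho)+2\log2$, the last expression is at most $E/2+2\chi\delta n\log2$. Therefore $E\le4\chi\delta n\log2$. □

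For the problems to which the hybrid algorithm of [6] applies, the range $R$ can be eliminated.

**Proposition 2.** *Assume (3) and (4). In $O(N\delta^{-2}\log(2n/\delta)\log(2n))$ operations one can find $x>0$ with $B(x)\ge B^*$ and*

$$(1-\delta)\langle a^i,x\rangle\le(1+\delta)b_i\ \text{ if }b_i>0,\qquad(1+\delta)\langle a^i,x\rangle\le b_i\ \text{ if }b_i<0.$$

**Proof.** By (3), each column has a positive entry. Put $u_j=\min\{b_i/a^i_j\mid a^i_j>0\}$. By (4), $u>0$ and $x^*\le u$.

Replace every positive $b_i$ by $(1+\delta)b_i$. The point $v=x^*+(\delta/n)u$ is feasible for the new system. Indeed, $\langle a^i,u\rangle\le nb_i$ if $b_i>0$, and $\langle a^i,u\rangle\le0$ if $b_i<0$. Moreover, $B(v)\ge B^*$ and $(\delta/n)u\le v\le2u$. Apply Theorem 2 and (24) with $x^0=2u$ and $R=2n/\delta$. □

## 7. COMPARISON WITH THE UNDERRELAXED AND HYBRID ALGORITHMS

Both algorithms of [6] change one multiplier at a time and maintain $x_j=1/(A^Tz)_j>0$. Each step moves the residual of the chosen row toward zero without passing zero. For the underrelaxed algorithm this holds because the relaxation parameters are at most $1$ and the dual correction can only shorten a step. The hybrid algorithm is a special case [6, Proposition 1]. We use only these properties.

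Let $q\ge5$ and $\varepsilon=1/(100q)$. Consider the variables $\xi$, $x_1,\dots,x_q$, $x'_1,\dots,x'_q$ and the constraints

$$-\xi-\varepsilon\sum_{l=1}^qx'_l\le-2, \tag{25}$$

$$\xi+x_j\le3\qquad(1\le j\le q), \tag{26}$$

$$x'_l\le1\qquad(1\le l\le q). \tag{27}$$

Conditions (3) and (4) hold, and $N=4q+1$. The solution is $\xi=1.99$, $x_j=1.01$, $x'_l=1$. Theorem 2 applies with $u=(2,\dots,2)$ and $R=2$, and gives $O(N\log N)$ operations for fixed $\delta$.

Denote the multiplier of (25) by $\zeta$. Start with $\zeta=q/2-1$, with multipliers $1/2$ in (26), and with multipliers $1+\varepsilon\zeta$ in (27). The starting point is then $\xi=1$, $x_j=2$, $x'_l=1$, which is within a factor of two of the solution.

**Proposition 3.** *From this starting point, under any control, neither algorithm of [6] reaches a $1/10$-feasible point until $\zeta$ has been changed more than $q/5$ times.*

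Each change of $\zeta$ rewrites $q+1$ variables, so these algorithms need $\Omega(N^2)$ operations.

**Proof.** We show by induction that, after $k\le q/5$ changes of $\zeta$,

$$\xi,x_j\in[1,2],\qquad 1/x'_l\ge1-k\varepsilon/2,\qquad\zeta\le q/2-1+k/2. \tag{28}$$

In particular, $x'_l\le2$.

A step on (26) moves $\xi$ and $x_j$ in the same direction. If they decrease, their final sum is at least $3$ and each is at most $2$, so each is at least $1$. If they increase, their final sum is at most $3$ and each is at least $1$, so each is at most $2$. A step on (27) moves $x'_l$ toward $1$. Both kinds of step preserve (28).

A step on (25) moves $\xi$ and all the $x'_l$ in the same direction. If they increase, then finally $\xi\le2$. Hence $1/\xi$ falls by at most $1/2$, the multiplier $\zeta$ grows by the same amount, and each $1/x'_l$ falls by at most $\varepsilon/2$. If they decrease, then $\zeta$ decreases, and finally $\xi\ge2-2\varepsilon q>1$. This proves (28).

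The relation between primal and dual variables now gives

$$\sum_j1/x_j=1/\xi+\zeta\le3q/5,$$

so $x_j\ge5/3$ for some $j$. If the point were $1/10$-feasible, (25) would give $\xi\ge2/1.1-0.02>1.79$. Then $0.9(\xi+x_j)>3$, which contradicts (5) for row (26). □

## 8. EQUALITY CONSTRAINTS AND LINEAR OBJECTIVES

An equation may be written as two inequalities, which at most doubles $N$ and $D$. Both theorems then apply. For the system $Ax=b$, the output of either algorithm satisfies

$$|Ax-b|\le\delta|A|x.$$

It therefore solves $\tilde Ax=b$ exactly for a matrix with $|\tilde A-A|\le\delta|A|$: take $\tilde a^i=a^i-\theta_i|a^i|$, where $\theta_i=(\langle a^i,x\rangle-b_i)/\langle|a^i|,x\rangle$. Interval constraints are treated in the same way.

The objective enters the proof of Theorem 2 only through (23) for $i=0$ and the final scaling. To maximize a linear function $\langle g,x\rangle$ with $g\neq0$, use the constant row $a^0=-g$ and rank the candidates by $\langle g+6\eta|g|,\bar x\rangle$. If this number is at most $\langle g,v\rangle$, then (23) holds. The same argument therefore shows that, for every $v\in F$ with $u/R\le v\le u$, the best candidate $\hat x$ satisfies

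$$A\hat x-b\le\tfrac\delta2|A|\hat x,\qquad\langle g,\hat x\rangle+\tfrac\delta2\langle|g|,\hat x\rangle\ge\langle g,v\rangle.$$

Thus the count (6) also holds for linear programs of arbitrary sign on such a box, in the sense of componentwise backward error.
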